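\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\X}{\mathcal X_\delta}
\newcommand{\risk}{\mathcal R_q}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\vol}{vol}

\title{Minimax optimal $L^q$ rates for Mondrian forests\\ of nearly minimal size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mondrian Forests, debiased when $s>2$, are known to reach the minimax quadratic risk for $s$-H\"older regression in dimension $d$ once they contain $n^{2(s-1)/(d+2s)}$ trees. We strengthen this result in two ways. First, we prove minimax optimality in $L^q$ for every $2\le q\le\infty$ and every $s>0$, away from the boundary. For finite $q$ we find the number of independent trees that this requires, up to a constant factor. In particular, for $s\le1$ a single tree is minimax if and only if $q<4$. Second, we lower the number of trees by sampling them jointly, each tree being still an exact Mondrian Tree. For $s>1$ and the quadratic risk, $n^{(s-1)/(d+2s)}$ trees then suffice up to logarithmic factors, which is the square root of the previous requirement. For every $s$ and every finite $q\ge2$, we show that no joint distribution of Mondrian Trees improves on the size of our forest by more than a power of $\log n$.
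\end{abstract}

\section{Introduction}

A Random Forest \cite{breiman} predicts by averaging $M$ randomized trees. The costs of fitting, storing and evaluating it are proportional to $M$, so the number of trees is an essential part of any statistical guarantee. Its role is easiest to isolate in purely random forests, whose partitions do not depend on the data. In such models, averaging can reduce the order of the bias \cite{ag}.

Mondrian Forests \cite{lrt}, built on the Mondrian process \cite{rt}, are purely random forests with a particularly precise theory. Mourtada, Ga\"iffas and Scornet \cite[Theorems 2 and 3]{mgs} proved that they attain the minimax quadratic risk over $s$-H\"older functions in any dimension. One tree is enough for $s\le 1$. For $1<s\le2$, their result holds away from the boundary with
\begin{equation}\label{eq:old}
M\gtrsim n^{2(s-1)/(d+2s)}
\end{equation}
trees. O'Reilly and Tran \cite{ot} extended the analysis to oblique splits. Cattaneo, Klusowski and Underwood \cite[Theorem 4]{cku} reached every $s>0$, for the mean squared error at interior points, by combining forests with different lifetimes. They also require \eqref{eq:old}. Other works abandon leaf averages, and fit polynomials in the leaves \cite{zjb} or refit all the trees together \cite{mahler}.

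Less is known for stronger losses. Mondrian partitions contain very small cells, and the resulting heavy tails are noted in \cite{cku}. The pointwise bound for a single tree in \cite{bps} comes with a failure probability that decays slowly. Uniform rates are available for variants of centered forests \cite{nrt}, but we know of no minimax result for Mondrian Forests in $L^q$ risk with $q>2$.

In this paper, we improve both the loss and the number of trees. Our main result, Theorem~\ref{thm:main}, shows that the minimax $L^q$ rate is attained for all $s>0$ and $2\le q<\infty$. Up to logarithms, the smallest forest that attains it has $n^{\gamma/(d+2s)}$ trees, where
\[
\gamma=\begin{cases}
\max\big\{0,\ 2(s-1),\ s\frac{q-4}{q-1}\big\}&\text{for independent trees},\\[3pt]
\max\big\{0,\ s-1,\ s\frac{q-4}{q-1}\big\}&\text{for the best joint distribution of Mondrian Trees}.
\end{cases}
\]
For independent trees we also identify the logarithmic factors. Thus \eqref{eq:old} cannot be weakened by a better analysis, but it can be weakened by dropping independence. This changes neither the distribution of a tree, nor its leaf values, nor the way trees are averaged.

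The joint distribution that we construct borrows from discrepancy theory. Balancing vectors by a walk with Gaussian stationary distribution is an idea of Liu, Sah and Sawhney \cite{lss}; Metropolis walks are used for balancing in \cite{at}. Repeated halving of a random sample underlies kernel thinning \cite{dm} and, together with dyadic decompositions, the point sets of \cite{bj}. Coupling copies of a Markov chain step by step is the principle of \cite{llt}. The difficulty here is that a tree makes many random choices at each step, and these must remain independent of each other. We solve it by representing disjoint cells by orthogonal vectors.

\paragraph{Agenda.}
Section~\ref{sec:setting} fixes the model, and Section~\ref{sec:algo} defines the forests. Section~\ref{sec:prop} describes their geometry: small cells in Proposition~\ref{prop:small}, and equidistribution of the trees in Theorem~\ref{thm:disc}. Section~\ref{sec:minimax} contains the upper bounds (Theorem~\ref{thm:upper}), the lower bounds (Proposition~\ref{prop:lower}), the main result (Theorem~\ref{thm:main}) and the uniform rate (Theorem~\ref{thm:sup}). All proofs are in Section~\ref{sec:proofs}.

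\section{Setting and notations}\label{sec:setting}

\paragraph{Setting.}
We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in[0,1)^d\times\R$, where $Y=f(X)+\varepsilon$ and $\E[\varepsilon\mid X]=0$. For $s>0$, put $r=\lceil s\rceil-1$. The H\"older ball $\mathcal C^s(L)$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,r$ are bounded by $L$, those of order $r$ being $(s-r)$-H\"older with constant $L$. We fix $s>0$, $q\in[2,\infty)$, $L\ge1$, $p_0\in(0,1]$, $\sigma>0$ and $\delta\in(0,1/2)$.

\begin{assumption}\label{ass}
We have $f\in\mathcal C^s(L)$ and $\E[|\varepsilon|^q\mid X]\le\sigma^q$. The distribution $\mu$ of $X$ has a density $p$ with $p_0\le p\le L$. If $s>1$, then $p\in\mathcal C^{s-1}(L)$.
\end{assumption}

The smoothness required of $p$ is that of \cite{cku}. For $s\le2$ it is implied by the Lipschitz condition of \cite[Theorem 3]{mgs}. As in that theorem, errors are measured on $\X=[\delta,1-\delta]^d$. We define
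\[
\risk(\wh f)=\sup\Big(\E\int_{\X}|\wh f(x)-f(x)|^q\,dx\Big)^{1/q},
\]
where the supremum is over the distributions satisfying Assumption~\ref{ass}, and the expectation is over the data and the trees. The minimax rate for $\risk$ is $n^{-s/(d+2s)}$. For the uniform norm it is $(\log n/n)^{s/(d+2s)}$ \cite{stone}.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $d$ and the fixed parameters, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

\paragraph{Cells and leaf averages.}
A box is a nonempty product of intervals in $[0,1)^d$. We write $|C|$ for the sum of the side lengths of a box $C$, and $N(C)$ for the number of $X_i$ in $C$. Let $\wh y(C)$ be the average of the corresponding $Y_i$, with $\wh y(C)=0$ if $N(C)=0$. Finally, put
\[
\bar f(C)=\E[f(X)\mid X\in C],\qquad Z(C)=\wh y(C)-\bar f(C),\qquad \phi(C)=(1+n\vol C)^{-1/2}.
\]

\section{The independent and balanced Mondrian Forest algorithms}\label{sec:algo}

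A node $v$ of a tree has a cell $C_v$, which is a product of intervals of the form $[a,b)$, and a birth time $\tau_v$. The root has cell $[0,1)^d$ and birth time $0$. A \emph{Mondrian split} $\chi=(T,C',C'')$ of $v$ is drawn as follows. The delay $T-\tau_v$ is exponential with rate $|C_v|$. Independently, a side of $C_v$ is chosen with probability proportional to its length and is cut at a uniform point, which divides $C_v$ into $C'$ and $C''$.

In the \emph{Mondrian process with lifetime $\lambda$}, the nodes of each depth receive conditionally independent Mondrian splits. A node is a leaf if $T>\lambda$. Otherwise it has two children, with cells $C',C''$ and birth time $T$. Keeping the splits with $T\le t$ gives the partition at time $t\le\lambda$, whose cell containing $x$ is denoted by $C_t(x)$.

A \emph{Mondrian family} consists of $M$ such processes, jointly independent of the data, but with arbitrary dependence among them. Its forest is
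\begin{equation}\label{eq:forest}
\wh f_{\lambda,M}(x)=\frac1M\sum_{m=1}^M\sum_{l=1}^J\omega_l\,\wh y\big(C^{(m)}_{\lambda/l}(x)\big),\qquad
J=\lceil s/2\rceil,\quad \omega_l=2(-1)^{l+1}\frac{\binom{2J}{J+l}}{\binom{2J}{J}} .
\end{equation}
For $s\le2$ we have $J=1$ and $\omega_1=1$, so that with independent trees this is the estimator of \cite{mgs}. For $s>2$ it is the debiasing scheme of \cite{cku}, applied to prunings of the same trees. A finite difference of order $2J$ annihilates polynomials of lower degree, hence
\begin{equation}\label{eq:omega}
\sum_l\omega_l=1,\qquad \sum_l\omega_l\,l^{2i}=0\quad(1\le i<J).
\end{equation}

We now construct the \emph{balanced family}, for $\lambda\ge1$. Every node draws about $M$ candidate splits and selects one by successive halvings. The halvings are coordinated across trees through the following vectors.

\paragraph{Features of a split.}
Let $K=\lceil2\log_2(M+\lambda)\rceil$ and $h=2^{-K}$. Let $\mathcal D$ be the set of dyadic intervals $[i2^{-e},(i+1)2^{-e})\subset[0,1)$ with $0\le e\le K$. For an interval $I$, let $u(I)\in\{0,1\}^{\mathcal D}$ indicate the maximal members of $\mathcal D$ contained in $I$. There are at most two of each length, so $\|u(I)\|^2\le2K$. For a cell $C=\prod_jC^j$ and a split $\chi=(T,C',C'')$ of $C$, define
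\begin{gather*}
U(C)=\Big(\bigotimes_{j=1}^du(C^j)\Big)\otimes\Big(\bigotimes_{j=1}^du(C^j)\Big),\qquad \wt u(T)=u\big([T/(2\lambda),1)\big),\\
\Psi(\chi)=\Big(U(C)\otimes\wt u(T),\ \big(U(C')+U(C'')\big)\otimes\wt u(T)\Big),
\end{gather*}
where $\wt u(T)=0$ if $T\ge2\lambda$. Every nonzero coordinate of $\Psi(\chi)$ has an index $(I_1,\dots,I_{2d+1})$ with $I_1\times\dots\times I_d\subset C$. Therefore \emph{splits of disjoint cells have orthogonal features}. Moreover, $\Psi(\chi)$ has entries in $\{0,1\}$ and norm at most $\kappa=\sqrt3\,(2K)^{d+1/2}$.

\begin{algo}[\texttt{Balance}]\label{alg:balance}
The input is a finite family of vectors $z_{m,v}$ of norm at most $1$.
\begin{enumerate}
\item Add one new coordinate vector $e_{m,v}$ to the space for each pair $(m,v)$, and put $\wt z_{m,v}=z_{m,v}+(1-\|z_{m,v}\|^2)^{1/2}e_{m,v}$. Draw a standard Gaussian vector $W$ in the enlarged space.
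\item For $m=1,\dots,M$ and for each $v$, let $g=\langle W,\wt z_{m,v}\rangle$. Draw $\xi_{m,v}$ equal to $\pm1$ with probabilities $\frac12\min(1,e^{\mp g-1/2})$, and to $0$ otherwise. Replace $W$ by $W+\xi_{m,v}\wt z_{m,v}$.
\item Return the symbols $\xi_{m,v}$.
\end{enumerate}
\end{algo}

\begin{algo}[\texttt{BalancedMondrian}]\label{alg:forest}
Start with $M$ roots and put $b=\lceil\log_2M\rceil$. For each depth $0,1,2,\dots$ at which there are nodes, treat the nodes $v$ of that depth in all trees $m$ together.
\begin{enumerate}
\item Each node draws a list of $2^b$ Mondrian splits, all conditionally independent.
\item Repeat the following \emph{round} until every list has one element. For each node with a longer list, let $\Psi'$ and $\Psi''$ be the means of $\Psi$ over the first and second halves of the list, and put $z_{m,v}=(\Psi'-\Psi'')/(2\kappa)$. Run \texttt{Balance} on these vectors with fresh randomness. Keep the first half if $\xi_{m,v}=1$, the second half if $\xi_{m,v}=-1$, and the whole list if $\xi_{m,v}=0$.
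\item Each node takes its remaining split, and has children if its time is at most $\lambda$.
\end{enumerate}
\end{algo}

\section{Local and global properties of Mondrian families}\label{sec:prop}

We call a box \emph{uncut} at time $t$ if it lies in one cell of the partition at that time. Write $C_t(x)=\prod_j[x_j-A_j,\,x_j+A_{d+j})$, so that $A_t(x)=(A_1,\dots,A_{2d})$ lists the distances from $x$ to the faces of its cell. We use two known results.

\begin{fact}[\cite{rt}]\label{fact:restr}
A Mondrian process run on a cell $C$ for a time $t$ leaves a box $B\subset C$ uncut with probability $e^{-t|B|}$. It cuts an axis-parallel segment of length $\ell$ in $C$ a Poisson number of times, with mean $t\ell$.
\end{fact}

\begin{fact}[{\cite[Propositions 1 and 2]{mgs}}]\label{fact:cell}
In distribution, $A_j=\min(E_j/t,x_j)$ and $A_{d+j}=\min(E_{d+j}/t,1-x_j)$, where $E_1,\dots,E_{2d}$ are independent standard exponential variables. The expected number of cells at time $t$ is $(1+t)^d$.
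\end{fact}

Throughout, $k=n/\lambda^d$ is the order of the number of observations in a typical leaf. The estimation error in a cell $C$ is of order $\phi(C)$, and its moments change regime at order four. For $k\ge2$, put
\[
\psi_a(k)=\begin{cases}k^{-a/2}&\text{if }0<a<4,\\ k^{-2}(\log k)^d&\text{if }a=4,\\ k^{-2}(\log k)^{d-1}&\text{if }a>4.\end{cases}
\]

\begin{proposition}[Small cells]\label{prop:small}
Let $\lambda\ge1$, $t\in[\lambda/J,\lambda]$ and $x\in\X$. For $0<y\le1$,
\[
\P\big(\lambda^d\vol C_t(x)\le y\big)\asymp y^2\log^{d-1}(e/y).
\]
If $k\ge2$, then $\E[\phi(C_t(x))^a]\asymp\psi_a(k)$ for each fixed $a>0$.
\end{proposition}

Upper bounds corresponding to $a=2$ and $a=4$ appear in \cite{cku}. We turn to a property of the whole family. Let $M_t(B)$ be the number of trees in which $B$ is uncut at time $t$, and define the \emph{discrepancy}
\[
\Delta=\sup_{B,\ t\le\lambda}|S_t(B)|,\qquad S_t(B)=M_t(B)-Me^{-t|B|}.
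\]
The ratio $S_t/M$ is the error of the Mondrian kernel of \cite{balog}. For independent trees, $S_t(B)$ fluctuates on the scale $\sqrt M$.

\begin{theorem}[Discrepancy]\label{thm:disc}
Algorithm~\ref{alg:forest} terminates almost surely, and each of its trees is a Mondrian process with lifetime $\lambda$. There is $c_d$, depending only on $d$, such that
\[
\P\big(\Delta>c_d(\log H)^{2d+3}\big)\le1/H\qquad\text{for every }H\ge M+\lambda .
\]
The expected number of operations on real numbers is at most $M^2(1+\lambda)^d$, up to a constant and a power of $\log(M+\lambda)$.
\end{theorem}

The next result converts discrepancy into statements about cells. For a nonzero multi-index $\nu\in\mathbb N^{2d}$, put
\[
D_{t,\nu}(x)=\frac1M\sum_mA^{(m)}_t(x)^\nu-\E[A_t(x)^\nu].
\]
Call two boxes \emph{similar} if their side lengths satisfy $\ell_j\le2\ell_j'+2/n$ and $\ell'_j\le2\ell_j+2/n$ for all $j$. Call a nonnegative function $\Gamma$ of boxes \emph{regular} if $\Gamma(C)\lesssim\Gamma(C')$ for similar boxes. Side lengths are at most $1$, so $1+n\vol C$ and $1+n|C|$ are regular. Hence $\phi(C)$ and $|C|^s+n^{-s}$ are regular as well.

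\begin{proposition}[Averages over trees]\label{prop:avg}
Consider any Mondrian family, and let $x\in[0,1)^d$, $0<t\le\lambda$ and $n\ge2$.
\begin{enumerate}
\item[(i)] For fixed $\nu\ne0$, we have $|D_{t,\nu}(x)|\le\Delta/M$ and $\|D_{t,\nu}(x)\|_q\lesssim(1+\|\Delta\|_q)\log(2M)/(Mt)$.
\item[(ii)] There is a random set $\mathcal I$ of trees, with $\#\mathcal I\lesssim\Delta(\log n)^{2d}$, such that every regular $\Gamma$ satisfies
\[
\frac1M\sum_{m\notin\mathcal I}\Gamma\big(C_t^{(m)}(x)\big)\lesssim\E\big[\Gamma(C_t(x))\big].
\]
\end{enumerate}
\end{proposition}

\section{Minimax theory for Mondrian Forests in $L^q$}\label{sec:minimax}

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Let $\lambda\ge1$, $k=n/\lambda^d\ge2$ and $M\ge1$. For independent trees,
\begin{equation}\label{eq:upind}
\risk(\wh f_{\lambda,M})\lesssim\frac1{\sqrt k}+\frac1{\lambda^s}+\frac1{\lambda\sqrt M}+\frac{\psi_q(k)^{1/q}}{M^{1-1/q}} .
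\end{equation}
For the balanced family, with $\wt M=M/\log^{4d+3}(n+M)$,
\begin{equation}\label{eq:upbal}
\risk(\wh f_{\lambda,M})\lesssim\frac1{\sqrt k}+\frac1{\lambda^s}+\frac1{\lambda\wt M}+\frac{\psi_q(k)^{1/q}}{\wt M^{1-1/q}} .
\end{equation}
\end{theorem}

The first two terms are the usual standard deviation and bias. The third arises because $x$ is not at the center of its cell. It is responsible for \eqref{eq:old}, and it is the term that balancing improves. The fourth comes from leaves with few observations, and is of no consequence for the quadratic risk.

\begin{remark}\label{rem:cube}
For $q=2$, the balanced forest also satisfies
\[
\E\int_{[0,1)^d}(\wh f_{\lambda,M}-f)^2\lesssim\frac{\lambda^d}n+\frac1{\lambda^{2s}}+\frac1{\lambda^3}+\frac{\log^{4d+8}(n+M)}{M^2\lambda^2}.
\]
For $1<s\le2$ this is the whole-cube bound of \cite[Theorem 3]{mgs}, except that the last term there is $1/(M\lambda^2)$.
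\end{remark}

\subsection{Lower bounds for arbitrary dependence between trees}

\begin{proposition}\label{prop:lower}
For any Mondrian family, any $\lambda>0$ and any $M,n\ge1$,
\begin{equation}\label{eq:low1}
\risk(\wh f_{\lambda,M})\gtrsim\min(1,k^{-1/2})+\frac1{(1+\lambda)^s}+\frac1{1+M\lambda}.
\end{equation}
If $\lambda\ge1$ and $k\ge2$, and if $q>4$ or $s\le2$, then also
\begin{equation}\label{eq:low2}
\risk(\wh f_{\lambda,M})\gtrsim \psi_q(k)^{1/q}/M^{1-1/q}.
\end{equation}
For independent trees and any $\lambda>0$, we have in addition $\risk(\wh f_{\lambda,M})\gtrsim1/((1+\lambda)\sqrt M)$.
\end{proposition}

In particular, for the estimator of \cite{mgs} with $s\le2$, the bound \eqref{eq:upind} gives the exact order of the risk in all three parameters $n$, $\lambda$ and $M$.

\subsection{Minimax rates and the number of trees}

Define
\[
m_q(n)=\begin{cases}
1&\text{if }q<4,\\
(\log n)^{d/3}&\text{if }q=4,\\
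\big(n^{s(q-4)/(d+2s)}(\log n)^{d-1}\big)^{1/(q-1)}&\text{if }q>4,
\end{cases}
\]
and
\[
M_n^{\rm ind}=\max\big\{n^{2(s-1)/(d+2s)},\,m_q(n)\big\},\qquad M_n^*=\max\big\{n^{(s-1)/(d+2s)},\,m_q(n)\big\}.
\]
We call a sequence of forests \emph{minimax} if $\risk(\wh f_{\lambda_n,M_n})=O(n^{-s/(d+2s)})$.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $s>0$ and $2\le q<\infty$. The following holds as $n\to\infty$.
\begin{enumerate}
\item[(i)] Forests of independent trees are minimax if and only if $\lambda_n\asymp n^{1/(d+2s)}$ and $M_n\gtrsim M_n^{\rm ind}$.
\item[(ii)] Balanced forests are minimax if $\lambda_n\asymp n^{1/(d+2s)}$ and $M_n\gtrsim M_n^*(\log n)^{4d+3}$.
\item[(iii)] Whatever the lifetimes and the dependence between the trees, minimax forests satisfy $M_n\gtrsim M_n^*$.
\end{enumerate}
\end{theorem}

Take for instance $s=2$ and $q\le7$. Independent trees must number $n^{2/(d+4)}$, while $n^{1/(d+4)}$ balanced trees suffice up to logarithms. For $s\le1$, one tree suffices when $q<4$. At $q=4$, order $(\log n)^{d/3}$ independent trees are necessary and sufficient, and for $q>4$ a power of $n$ is necessary. So forests have better rates than single trees already for Lipschitz functions, once the loss is strong enough.

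When $s>1$ and $q\le4$, Theorem~\ref{thm:disc} shows that the smallest forest in (ii) is sampled in $n^{1-2/(d+2s)}$ expected operations, up to logarithms. Asymptotically, this costs less than reading the data.

\subsection{Results for the uniform norm}

\begin{theorem}\label{thm:sup}
In addition to Assumption~\ref{ass}, suppose that $\E[e^{a\varepsilon}\mid X]\le e^{a^2\sigma^2/2}$ for all real $a$. Let $\lambda_n\asymp(n/\log n)^{1/(d+2s)}$. Take either independent trees with $M_n\gtrsim n^{\max(s,2s-2)/(d+2s)}(\log n)^{3/2}$, or the balanced family with $M_n\gtrsim n^{s/(d+2s)}(\log n)^{4d+4}$. Then
\[
\E\sup_{x\in\X}|\wh f_{\lambda_n,M_n}(x)-f(x)|\lesssim\Big(\frac{\log n}n\Big)^{s/(d+2s)} .
\]
\end{theorem}

This rate is minimax, including the logarithm. The numbers of trees in Theorem~\ref{thm:sup} are only shown to be sufficient.

\section{Conclusion}

Mondrian Forests are minimax in every $L^q$ norm with $2\le q\le\infty$, and two effects determine their size for finite $q$. The first is the displacement of the cells around the query point. It can be made to cancel between trees, which halves the corresponding exponent. The second is the presence of nearly empty leaves, which no dependence between trees can offset.

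A factor $(\log n)^{4d+3}$ separates parts (ii) and (iii) of Theorem~\ref{thm:main}. We have not optimized it, and because of it the proven gain from balancing is an asymptotic one. Finding the correct power of the logarithm remains open, as does the smallest forest size for the uniform norm.

\section{Proofs}\label{sec:proofs}

\subsection*{Proof of Proposition~\ref{prop:small}}

Let $G_j$ be $\lambda$ times the $j$th side length of $C_t(x)$. By Fact~\ref{fact:cell}, the $G_j$ are independent and
\[
\min(E_j+E_{d+j},\delta)\le G_j\le J(E_j+E_{d+j}).
\]
Thus $\P(G_j\le y)\le(y/\delta)^2$ for all $y>0$, and $\P(G_j\le y)\ge c_1y^2$ for $y\le1$, where $c_1=1/(2eJ^2)$. Represent $G_j$ as its quantile function evaluated at an independent uniform variable $V_j$. Then $G_j\ge\delta\sqrt{V_j}$, and $G_j\le\sqrt{V_j/c_1}$ whenever $V_j\le c_1$. Conditionally on the event $\{\max_jV_j\le c_1\}$, which has probability $c_1^d$, the $V_j/c_1$ are independent and uniform. The first claim now follows from
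\[
\P(V_1\cdots V_d\le z)=z\sum_{i<d}\frac{\log^i(1/z)}{i!},\qquad 0<z\le1.
\]
For the second claim,
\begin{align*}
\E[\phi(C_t(x))^a]&=\frac a2\int_0^\infty\frac{\P(n\vol C_t(x)\le y)}{(1+y)^{a/2+1}}\,dy
\asymp\frac1{k^2}\int_0^k\frac{y^2\log^{d-1}(ek/y)}{(1+y)^{a/2+1}}\,dy+k^{-a/2}.
\end{align*}
The last integral is of order $k^{2-a/2}$ if $a<4$, of order $\log^dk$ if $a=4$, and of order $\log^{d-1}k$ if $a>4$. \qed

\subsection*{Proof of Theorem~\ref{thm:disc}}

\begin{lemma}\label{lem:balance}
Run Algorithm~\ref{alg:balance} on fixed vectors such that, for each $m$, the vectors $(z_{m,v})_v$ are pairwise orthogonal.
\begin{enumerate}
\item[(i)] For each $m$, the symbols $(\xi_{m,v})_v$ are independent. They have a common symmetric distribution, which does not depend on the input, and $\P(\xi_{m,v}\ne0)\ge1/2$.
\item[(ii)] For every vector $\theta$ of the original space, $\E\exp\big(\sum_{m,v}\xi_{m,v}\langle z_{m,v},\theta\rangle\big)\le e^{2\|\theta\|^2}$.
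\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard Gaussian density. The step $g\mapsto g+\xi$ is reversible with respect to $\varphi$, because the flow between $g$ and $g+1$ is $\frac12\min(\varphi(g),\varphi(g+1))$ in both directions. If $g$ is standard Gaussian, then so is $g+\xi$, and $\P(\xi=1)=\P(\xi=-1)=\P(g\le-1/2)>1/4$.

Suppose that $W$ is standard Gaussian before the index $m$ is treated. The vectors $(\wt z_{m,v})_v$ are orthonormal. So the coordinates of $W$ along them are independent standard Gaussians, independent of the remaining component of $W$. Each coordinate undergoes its own step, and the remaining component is unchanged. This gives (i) for $m$, and shows that $W$ is again standard Gaussian. By induction, both statements hold for all $m$.

The sum in (ii) equals $\langle W_{\rm final},\theta\rangle-\langle W_{\rm initial},\theta\rangle$. Both terms are centered Gaussians of variance $\|\theta\|^2$, and the Cauchy--Schwarz inequality gives (ii).
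\end{proof}

\paragraph{Distribution of one tree.}
In a given tree, nodes of equal depth have disjoint cells. Hence Lemma~\ref{lem:balance} applies to each round, conditionally on everything before that round.

Fix a tree $m$ and a depth. Condition on the whole history of the algorithm up to and including the drawing of the lists at that depth. By Lemma~\ref{lem:balance}(i), the symbols of tree $m$, indexed by nodes and rounds, form an i.i.d.\ array with a fixed distribution. Here we complete the array with independent dummy symbols once a list has a single element. The first $b$ nonzero symbols of a node are the binary digits of the position of its surviving candidate. These positions are therefore independent, uniform, and independent of the lists.

It follows that, given the previous depths, the surviving candidates of tree $m$ are independent Mondrian splits. So tree $m$ is a Mondrian process. It is finite almost surely by Fact~\ref{fact:cell}, and the algorithm terminates.

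The expected number of nodes in all trees is at most $2M(1+\lambda)^d$. Each node has fewer than $2M$ candidates and takes part in at most $2b$ rounds on average. Each feature has at most $\kappa^2$ nonzero entries, and a coordinate of $W$ need only be drawn when first used. This proves the bound on the cost.

\paragraph{Number of steps.}
Put $a=4d-1$. A Mondrian split of a cell $C$ with side lengths $\ell_j$ satisfies
\[
\E\big[|C'|^a+|C''|^a\big]=\frac2{|C|}\sum_j\int_0^{\ell_j}(|C|-y)^a\,dy\le\frac{2d}{a+1}|C|^a=\frac{|C|^a}2 .
\]
So in one tree the sum of $|C_v|^a$ over the nodes of depth $i$ has expectation at most $d^a2^{-i}$. For any $y>0$, a node has children with conditional probability at most $\min(1,\lambda|C_v|)\le\lambda y+(|C_v|/y)^a$. With $y=2^{-i/(4d)}$, the expected number of nodes of depth $i+1$ is thus at most
\[
4\lambda y(1+\lambda)^d+2d^ay^{-a}2^{-i}\lesssim(1+\lambda)^{d+1}2^{-i/(4d)} .
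\]
Hence there is an integer $G\lesssim\log H$ such that all nodes of all trees have depth less than $G$, with probability at least $1-1/(3H)$.

There are at most $M2^G$ possible nodes of depth less than $G$. Each needs more than $i$ rounds with probability at most $\P(\mathrm{Bin}(i,1/2)<b)\le2^b(3/4)^i$. For a suitable $i\lesssim\log H$, these probabilities sum to at most $1/(3H)$.

Call a \emph{step} either a round or the drawing of the lists at one depth. We have found an event $\mathcal E$, of probability at least $1-2/(3H)$, on which there are at most $G$ depths and at most $R=G(i+1)\lesssim\log^2H$ steps.

\paragraph{A telescoping identity.}
Fix a box $B$ and $t\le\lambda$. For a split $\chi=(T,C',C'')$ of a cell $C$, put
\[
\Phi(\chi)=-\one\{B\subset C\}\one\{T\le t\}+\big(\one\{B\subset C'\}+\one\{B\subset C''\}\big)e^{-(t-T)|B|}\one\{T\le t\}.
\]
Let $\E_v$ denote expectation over a Mondrian split of $v$, and let $\chi_v$ be the split actually taken by $v$. In a given tree, $\Phi$ vanishes except at the nodes with $B\subset C_v$ and $\tau_v\le t$. These nodes form a path from the root.

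At such a node, $1+\Phi(\chi)$ is the probability that $B$ is uncut at time $t$ given the split $\chi$, by Fact~\ref{fact:restr}. The same fact gives $1+\E_v\Phi=e^{-(t-\tau_v)|B|}$. Thus $\Phi(\chi_v)=\E_{v'}\Phi$ when $v'$ follows $v$ on the path. At the last node, $1+\Phi(\chi_v)$ is the indicator that $B$ is uncut. Summing along the path and over the trees,
\begin{equation}\label{eq:tele}
S_t(B)=\sum_{m,v}\big(\Phi(\chi_v)-\E_v\Phi\big).
\end{equation}

\paragraph{Linear representation on a grid.}
Put $\eta=2\lambda h$. Then $M\eta\le1/2$, and $\lambda$ is a multiple of $\eta$. Call $(B,t)$ a \emph{grid pair} if $B=\prod_j[a_j,b_j)$ with all $a_j,b_j\in h\mathbb Z$, and $t\in\eta\mathbb Z\cap[0,\lambda]$. There are at most $2^{(2d+1)K}$ grid pairs. Fix one.

For $y\in[0,1)$, let $w(y)\in\{0,1\}^{\mathcal D}$ indicate the $K+1$ members of $\mathcal D$ that contain $y$. Then $\langle u(I),w(y)\rangle$ is $1$ if the member of length $h$ containing $y$ lies in $I$, and is $0$ otherwise. Put $V=\bigotimes_jw(a_j)\otimes\bigotimes_jw(b_j-h)$ and $\wt w(y)=w(y/(2\lambda))$. We get
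\[
\langle U(C),V\rangle=\one\{B\subset C\},\qquad\langle\wt u(T),\wt w(y)\rangle=\one\{T\le\eta\lfloor y/\eta\rfloor\}.
\]
Observe that
\[
e^{-(t-T)|B|}\one\{T\le t\}=\one\{T\le t\}-\int_0^t|B|e^{-(t-y)|B|}\one\{T\le y\}\,dy,
\]
and define
\[
\theta=\Big(-V\otimes\wt w(t),\ V\otimes\Big[\wt w(t)-\int_0^t|B|e^{-(t-y)|B|}\,\wt w(y)\,dy\Big]\Big).
\]
Then $\|\theta\|\le\sqrt5(K+1)^{d+1/2}$. Rounding $y$ down changes $\one\{T\le y\}$ on a set of length at most $\eta$. Therefore
\begin{equation}\label{eq:lin}
|\langle\Psi(\chi),\theta\rangle-\Phi(\chi)|\le d\eta\,\one\{B\subset C\},\qquad|\langle\Psi(\chi),\theta\rangle|\le\one\{B\subset C\}.
\end{equation}
At most one node of each tree and depth contains $B$. By \eqref{eq:tele}, on $\mathcal E$ the variable $S_t(B)$ is therefore within $MGd\eta\le dG$ of
\[
\Sigma=\sum_{m,v}\langle\Psi(\chi_v)-\E_v\Psi,\theta\rangle .
\]

\paragraph{Control of $\Sigma$.}
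Follow the mean of $\Psi$ over the current list of a node, taking it to be $\E_v\Psi$ before the list is drawn. It ends at $\Psi(\chi_v)$. This writes $\Sigma$ as a sum of increments $\Sigma_i$, one for each step. Put $\Sigma_i=0$ after termination.

If step $i$ draws lists, then by \eqref{eq:lin} the increment is a sum of at most $M2^b$ conditionally independent centered terms, each ranging in an interval of length $2^{1-b}$. Since $M\le2^b$, Hoeffding's lemma bounds the conditional expectation of $e^{y\Sigma_i}$ by $e^{y^2/2}$. If step $i$ is a round, then $\Sigma_i=\kappa\sum_{m,v}\xi_{m,v}\langle z_{m,v},\theta\rangle$, and Lemma~\ref{lem:balance}(ii) gives the bound $e^{2y^2\kappa^2\|\theta\|^2}$.

Hence $\sum_{i\le R}\Sigma_i$ is sub-Gaussian with variance parameter $O(RK^{4d+2})$. It equals $\Sigma$ on $\mathcal E$. Take a union bound over the grid pairs, and recall that $K\lesssim\log H$. With probability at least $1-1/H$, all grid pairs satisfy
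\[
|S_t(B)|\lesssim K^{2d+1}\sqrt{R\log H}+G\lesssim(\log H)^{2d+3}.
\]

\paragraph{General boxes.}
Let $B$ and $t\le\lambda$ be arbitrary. Let $t^-\le t\le t^+$ be the nearest grid times, and let $B^+$ be the smallest grid box containing $B$. The lowest and highest corner cubes $Q_-,Q_+$ of $B^+$, of side $h$, both meet $B$. So if $B$, $Q_-$ and $Q_+$ are uncut, they lie in the same cell, and $B^+$ is uncut. Thus
\[
M_{t^+}(B^+)\le M_t(B)\le M_{t^-}(B^+)+\big(M-M_\lambda(Q_-)\big)+\big(M-M_\lambda(Q_+)\big).
\]
The expectations of the two outer expressions differ by at most $M(d\eta+2\lambda dh)\le d$. Hence $\Delta$ is at most $d$ plus three times the maximum of $|S_t(B)|$ over grid pairs. \qed

\subsection*{Proof of Proposition~\ref{prop:avg}}

For $y\in[0,\infty)^{2d}$, put $B_y=\prod_j[x_j-y_j,x_j+y_{d+j}]$. We have $B_y\subset C_t(x)$ if and only if $A_j\ge y_j$ and $A_{d+j}>y_{d+j}$ for all $j$. If $B_y\not\subset[0,1)^d$ this never happens, and we put $S_t(B_y)=0$.

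(i) Let $P=\{i:\nu_i>0\}$, and set $y_i=0$ for $i\notin P$. Writing each power as the integral of its derivative,
\[
MD_{t,\nu}(x)=\int_{[0,1]^P}S_t(B_y)\prod_{i\in P}\nu_iy_i^{\nu_i-1}\,dy .
\]
The weight is a probability density, which gives the first bound. Fix $i\in P$. By Fact~\ref{fact:restr} and the triangle inequality, $\|S_t(B_y)\|_q\le\min(\|\Delta\|_q,2Me^{-ty_i/q})$. Integrating out the other coordinates,
\[
M\|D_{t,\nu}(x)\|_q\le\nu_i(1+\|\Delta\|_q)\int_0^\infty\min(1,2Me^{-tz/q})\,dz=\nu_i(1+\|\Delta\|_q)\frac{q(1+\log 2M)}t .
\]

(ii) Consider the counting measure of the $M$ points $A_t^{(m)}(x)$, minus $M$ times the distribution of $A_t(x)$. It has mass at most $\Delta$ in absolute value on the orthants described above. By monotone limits, the same holds for every upper orthant, open or closed in each coordinate. By inclusion--exclusion, its mass on any product of intervals is at most $4^d\Delta$ in absolute value.

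Cut $[0,1]$ at the points $2^i/n$, $i\ge0$. This divides $[0,1]^{2d}$ into $O(\log^{2d}n)$ classes, and two vectors in one class define similar boxes. Let $\mathcal I$ consist of the trees whose class contains at most $2\cdot4^d\Delta$ of the $M$ points. Any other class $F$ contains at most $2M\,\P(A_t(x)\in F)$ of them. Since $\sup_F\Gamma\lesssim\inf_F\Gamma$, summing over these classes proves the claim. \qed

\subsection*{Proof of Theorem~\ref{thm:upper} and Remark~\ref{rem:cube}}

The following expansion is in the spirit of the bias calculation of \cite[Lemma 1]{cku}. We need it for each individual cell.

\begin{lemma}\label{lem:taylor}
For each $x$ there is a polynomial $P_x(A)=\sum_{1\le|\nu|\le r}c_\nu(x)A^\nu$, with $|c_\nu(x)|\lesssim1$, such that
\[
|\bar f(C)-f(x)-P_x(A)|\lesssim|C|^s
\]
for every cell $C\ni x$ with face distances $A$. The homogeneous part of $P_x$ of degree $i$ is multiplied by $(-1)^i$ when $A_j$ and $A_{d+j}$ are exchanged for all $j$.
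\end{lemma}

\begin{proof}
For $s\le1$, take $P_x=0$. Let $s>1$. The Lebesgue mean of $(y-x)^\alpha$ over $y\in C$ is
\[
\prod_{j=1}^d\frac1{\alpha_j+1}\sum_{i=0}^{\alpha_j}(-A_j)^iA_{d+j}^{\alpha_j-i}.
\]
This polynomial is homogeneous of degree $|\alpha|$ and has the stated symmetry. The symmetry is preserved by sums, products and truncation by degree, so all the polynomials below have it. Their coefficients are $O(1)$.

By Taylor's formula for $f$ and $p$, the Lebesgue mean of $(f-f(x))p$ over $C$ is $P_1(A)+O(|C|^s)$, with $P_1(0)=0$. The mean $\bar p\ge p_0$ of $p$ is $p(x)+P_2(A)+O(|C|^{s-1})$. Also $|\bar p-p(x)|\lesssim|C|^{\min(1,s-1)}$, so that $|\bar p-p(x)|^r\lesssim|C|^{s-1}$. Therefore
\[
\frac1{\bar p}=\sum_{i=0}^{r-1}\frac{(p(x)-\bar p)^i}{p(x)^{i+1}}+\frac{(p(x)-\bar p)^r}{p(x)^r\,\bar p}=P_3(A)+O(|C|^{s-1}).
\]
Since $P_1(A)=O(|C|)$, we obtain $\bar f(C)-f(x)=P_1(A)P_3(A)+O(|C|^s)$. Terms of degree at least $r+1\ge s$ are absorbed in the remainder, because $|C|\le d$.
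\end{proof}

\paragraph{Decomposition of the error.}
Let $\delta(x)$ be the distance from $x$ to the boundary of the cube, and let $t$ range over $\{\lambda/l:1\le l\le J\}$. In Fact~\ref{fact:cell}, the vector $A_t(x)$ equals $E/t$ outside an event of probability at most $2de^{-t\delta(x)}$. By the Cauchy--Schwarz inequality,
\[
\big|\E P_x(A_t(x))-\E P_x(E/t)\big|\lesssim\lambda^{-1}e^{-\lambda\delta(x)/(2J)}.
\]
In $\E P_x(lE/\lambda)$, the parts of odd degree vanish by symmetry. The part of degree $2i\le r$ is proportional to $l^{2i}$, and $i<J$. So $\sum_l\omega_l\E P_x(lE/\lambda)=0$ by \eqref{eq:omega}. With Lemma~\ref{lem:taylor}, this gives, for any Mondrian family,
\begin{equation}\label{eq:dec}
\begin{split}
|\wh f_{\lambda,M}(x)-f(x)|\lesssim{}&\sum_t\frac1M\sum_m\Big(\big|Z(C_t^{(m)}(x))\big|+\big|C_t^{(m)}(x)\big|^s\Big)\\
&+\sum_t\sum_{1\le|\nu|\le r}|D_{t,\nu}(x)|+\frac{e^{-\lambda\delta(x)/(2J)}}\lambda .
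\end{split}
\end{equation}
Fix $x\in\X$. The last term is $O(\lambda^{-s})$. By Fact~\ref{fact:cell}, so is the $L^q$ norm of $|C_t(x)|^s$. It remains to bound the terms involving $Z$ and $D_{t,\nu}$.

\paragraph{Estimation error in the leaves.}
We use the Marcinkiewicz--Zygmund and Rosenthal \cite{rosenthal} inequalities. For the mean $\bar V$ of $N$ independent copies of a variable $V$, they read
\begin{equation}\label{eq:mom}
\|\bar V-\E V\|_q\lesssim N^{-1/2}\|V\|_q,\qquad\text{and}\qquad\|\bar V\|_q\lesssim\E V+N^{1/q-1}\|V\|_q\ \text{ if }V\ge0.
\end{equation}
Fix a cell $C$. Given $N(C)\ge1$, the labels in $C$ are i.i.d.\ with mean $\bar f(C)$ and $L^q$ norm at most $L+\sigma$. If $N(C)=0$, then $|Z(C)|\le L$. By \eqref{eq:mom} and Chernoff's bound,
\[
\E|Z(C)|^q\lesssim\E(1+N(C))^{-q/2}\le(1+n\mu(C)/2)^{-q/2}+e^{-n\mu(C)/8}\lesssim\phi(C)^q .
\]
Write $\phi_m=\phi(C^{(m)}_t(x))$ and $\bar\phi=M^{-1}\sum_m\phi_m$. Minkowski's inequality, applied conditionally on the trees, gives
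\begin{equation}\label{eq:Z}
\Big\|\frac1M\sum_m\big|Z(C_t^{(m)}(x))\big|\Big\|_q\lesssim\|\bar\phi\|_q .
\end{equation}

\paragraph{Independent trees.}
By \eqref{eq:mom} and Proposition~\ref{prop:small}, $\|\bar\phi\|_q\lesssim k^{-1/2}+M^{1/q-1}\psi_q(k)^{1/q}$. If $\nu_i>0$, then $0\le A^\nu\le A_i\le E_i/t$. So \eqref{eq:mom} also gives $\|D_{t,\nu}(x)\|_q\lesssim1/(\lambda\sqrt M)$. These bounds are uniform over $\X$, which proves \eqref{eq:upind}.

\paragraph{Balanced trees.}
Put $\ell=\log(n+M)$. Since $\lambda\le n$, Theorem~\ref{thm:disc} applies with $H=(n+M)^q$. Thus $\Delta\lesssim\ell^{2d+3}$ outside an event of probability at most $(n+M)^{-q}$. As $\Delta\le M$, we have $\|\Delta\|_q\lesssim\ell^{2d+3}$. Proposition~\ref{prop:avg}(i) then gives
\begin{equation}\label{eq:Dbal}
\|D_{t,\nu}(x)\|_q\lesssim\frac{\ell^{2d+4}}{M\lambda}\le\frac1{\wt M\lambda}.
\end{equation}
By Proposition~\ref{prop:avg}(ii) and H\"older's inequality,
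\[
\bar\phi\lesssim\E\phi_1+\frac{(\#\mathcal I)^{1-1/q}}M\Big(\sum_m\phi_m^q\Big)^{1/q}.
\]
Outside the exceptional event we have $\#\mathcal I\lesssim\ell^{4d+3}$, and on it we use $\bar\phi\le1$. Hence
\[
\|\bar\phi\|_q\lesssim k^{-1/2}+\wt M^{1/q-1}\psi_q(k)^{1/q}+1/n,
\]
which proves \eqref{eq:upbal}.

\paragraph{The whole cube.}
The bounds \eqref{eq:dec}, \eqref{eq:Z} and \eqref{eq:Dbal}, and the bound on $|C_t(x)|^s$, hold for every $x\in[0,1)^d$. For $q=2$, convexity and Fact~\ref{fact:cell} give
\[
\int\E\bar\phi^2\,dx\le\frac1n\,\E\int\frac{dx}{\vol C_t(x)}=\frac{(1+t)^d}n .
\]
The square of the last term of \eqref{eq:dec} has integral $O(\lambda^{-3})$. Remark~\ref{rem:cube} follows. \qed

\subsection*{Proof of Proposition~\ref{prop:lower}}

Take $X$ uniform, and $\varepsilon$ uniform on $\{-\sigma,\sigma\}$ and independent of $X$. Since $\risk$ is a supremum, each term may be obtained with its own function $f$. Since $\vol\X\le1$, a lower bound on the $L^1$ or $L^2$ risk is also a lower bound on $\risk$.

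\paragraph{Variance term.}
Let $f\equiv1$ and $x\in\X$. Write $\wh f_{\lambda,M}(x)=\sum_iw_iY_i$, where the weights depend on the trees and on the design points. Given these, the mean squared error at $x$ is
\begin{equation}\label{eq:cond}
\mathcal V=\Big(1-\sum_iw_i\Big)^2+\sigma^2\sum_iw_i^2 .
\end{equation}
Suppose that $\E\mathcal V\le1/16$, so that $\E\sum_iw_i\ge3/4$. Let $Q=\{y:\|y-x\|_\infty\le a/\lambda\}$. For a large enough constant $a$, Fact~\ref{fact:cell} gives
\[
\E\sum_{X_i\notin Q}|w_i|\le\sum_l|\omega_l|\,\P\big(C_{\lambda/l}(x)\not\subset Q\big)\le2de^{-a/J}\sum_l|\omega_l|\le\frac14 .
\]
Then the Cauchy--Schwarz inequality gives $1/2\le\E\sum_{X_i\in Q}w_i\le\big((2a)^dk\big)^{1/2}\big(\E\sum_iw_i^2\big)^{1/2}$. In all cases, $\E\mathcal V\gtrsim\min(1,1/k)$.

\paragraph{Bias term.}
Let $f(x)=\frac12\beta^{-s}\cos(\beta x_1)$, where $\beta=a(1+\lambda)$ and $a\ge1$. Then $f\in\mathcal C^s(L)$. If the first side of $C$ has length $\ell_1$, then $|\E\wh y(C)|\le|\bar f(C)|\le\beta^{-s-1}/\ell_1$. For $C=C_t(x)$ with $x\in\X$, we have $\ell_1\ge\min((E_1+E_{d+1})/t,\delta)$, so $\E[1/\ell_1]\le t+1/\delta$.

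For a large enough constant $a$, it follows that $|\E\wh f_{\lambda,M}(x)|\le\beta^{-s}/8$ on $\X$, while the mean of $|f|$ over $\X$ is at least $\beta^{-s}/4$. Hence $\risk\gtrsim(1+\lambda)^{-s}$.

\paragraph{Number of jumps.}
Let $f(x)=x_1$, and fix a segment crossing $\X$ in the first direction. On it, the forest is piecewise constant with at most $1+N$ pieces, where $\E N\le M\lambda$ by Fact~\ref{fact:restr}. A piece of length $y$ contributes at least $y^3/12$ to the integrated squared error. By convexity, this error is at least $(1-2\delta)^3/(12(1+N)^2)$. Jensen's inequality and integration over the segments give a quadratic risk $\gtrsim(1+M\lambda)^{-2}$. This completes the proof of \eqref{eq:low1}.

If the trees are independent, their errors at $x$ are i.i.d.\ given the data. The second moment of their mean is then at least $1/M$ times that of one of them. The previous bound, applied to one tree, gives a quadratic risk $\gtrsim M^{-1}(1+\lambda)^{-2}$.

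\paragraph{Small leaves.}
Return to $f\equiv1$ and to \eqref{eq:cond}. By Jensen's inequality, $\E|\wh f_{\lambda,M}(x)-1|^q\ge\E\mathcal V^{q/2}$. Put $N_m=N(C_\lambda^{(m)}(x))$. We have
\[
1-\sum_iw_i=\frac1M\sum_m\sum_l\omega_l\,\one\big\{N(C^{(m)}_{\lambda/l}(x))=0\big\}.
\]
The cells $C^{(m)}_{\lambda/l}(x)$ increase with $l$, so the empty ones correspond to an initial range of $l$. The $\omega_l$ alternate in sign and decrease strictly in absolute value, with $\omega_1>0$. Their partial sums are therefore positive. It follows that $\mathcal V\gtrsim M^{-2}\sum_m\one\{N_m=0\}$. The function $y\mapsto y^{q/2}$ is superadditive and $(1-1/n)^n\ge1/4$, so
\[
\E\mathcal V^{q/2}\gtrsim M^{1-q}\,\P(N_1=0)\ge\tfrac14M^{1-q}\,\P\big(\vol C_\lambda(x)\le1/n\big)\gtrsim M^{1-q}k^{-2}\log^{d-1}k
\]
by Proposition~\ref{prop:small}. This proves \eqref{eq:low2} for $q>4$.

If $s\le2$, each tree puts nonnegative weights on the observations, so $\sum_iw_i^2\ge M^{-2}\sum_m\one\{N_m\ge1\}/N_m$. Hence $\mathcal V\gtrsim M^{-2}\sum_m(1+N_m)^{-1}$. By superadditivity, and by Jensen's inequality given the cell,
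\[
\E\mathcal V^{q/2}\gtrsim M^{1-q}\,\E(1+N_1)^{-q/2}\ge M^{1-q}\,\E[\phi(C_\lambda(x))^q]\asymp M^{1-q}\psi_q(k).
\]
This proves \eqref{eq:low2} for $s\le2$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

By the first two terms of \eqref{eq:low1}, any minimax sequence has $\lambda_n\asymp n^{1/(d+2s)}$. Assume this from now on. Then $k^{-1/2}\asymp\lambda_n^{-s}\asymp n^{-s/(d+2s)}$ and $(k^{q/2}\psi_q(k))^{1/(q-1)}\asymp m_q(n)$. So the three quantities
\[
\frac1{\lambda_n\sqrt M},\qquad\frac1{\lambda_nM},\qquad\frac{\psi_q(k)^{1/q}}{M^{1-1/q}}
\]
are $O(n^{-s/(d+2s)})$ exactly when $M\gtrsim n^{2(s-1)/(d+2s)}$, $M\gtrsim n^{(s-1)/(d+2s)}$ and $M\gtrsim m_q(n)$, respectively.

Sufficiency in (i) and (ii) now follows from Theorem~\ref{thm:upper}. For (ii), note that $\wt M_n\gtrsim M_n^*$. This is immediate if $M_n\le n^2$, and otherwise $\wt M_n\gtrsim\sqrt{M_n}\ge n\gtrsim M_n^*$.

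Necessity in (i) and (iii) follows from Proposition~\ref{prop:lower}. In the cases not covered by \eqref{eq:low2}, we have $s>2$ and $q\le4$. There $m_q(n)=O(n^{(s-1)/(d+2s)})$, so \eqref{eq:low2} is not needed. \qed

\subsection*{Proof of Theorem~\ref{thm:sup}}

Take $n$ large, and put $\rho_n=(\log n/n)^{s/(d+2s)}$. Then $\lambda^{-s}\asymp\sqrt{\log n/k}\asymp\rho_n$.

\paragraph{Uniform control of the leaves.}
We control all boxes at once, in the manner of \cite{ww}. There is an event $\Omega$, depending only on the data and of probability at least $1-n^{-2}$, on which every box $C$ and both functions $g\in\{1,f+L\}$ satisfy
\[
\Big|\sum_{X_i\in C}\varepsilon_i\Big|\lesssim\sqrt{N(C)\log n},\qquad\Big|\sum_{X_i\in C}g(X_i)-n\int_Cg\,d\mu\Big|\lesssim\sqrt{n\mu(C)\log n}+\log n .
\]
For the first bound, condition on the design and use sub-Gaussian tails, noting that boxes cut out at most $(n+1)^{2d}$ subsets of the sample. For the second, apply Bernstein's inequality to the boxes with corners in $n^{-1}\mathbb Z^d$. Any box lies between two of these, the inner one possibly empty, whose masses differ by $O(1/n)$. Since $0\le g\le2L$, the bound extends to all boxes.

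Work on $\Omega$, and let $c$ be a large constant. If $n\vol C\ge c\log n$, then $N(C)\ge n\mu(C)/2$ and $|Z(C)|\lesssim\sqrt{\log n}\,\phi(C)$. For every cell, $|Z(C)|\lesssim\sqrt{\log n}$. Hence
\[
|Z(C)|+|C|^s\lesssim\Gamma(C):=\sqrt{\log n}\,\min\big\{1,\ \phi(C)+\phi(C)^2\log n\big\}+|C|^s+n^{-s}.
\]
The function $\Gamma$ is regular and $\Gamma\lesssim\sqrt{\log n}$. For $x\in\X$ and $t\in[\lambda/J,\lambda]$, Proposition~\ref{prop:small} gives
\[
\E\Gamma(C_t(x))\lesssim\sqrt{\log n/k}+(\log n)^{3/2}/k+\lambda^{-s}\lesssim\rho_n .
\]
The uniform error is always $O(1+\max_i|\varepsilon_i|)$, whose second moment is $O(n)$. So events of probability $O(n^{-2})$ contribute $O(n^{-1/2})$ to its expectation, and can be ignored.

\paragraph{Balanced trees.}
On $\Omega$, the decomposition \eqref{eq:dec} and Proposition~\ref{prop:avg} bound the error at every $x\in\X$ by a constant times $\rho_n+\Delta(\log n)^{2d+1/2}/M$. Theorem~\ref{thm:disc} gives $\E\Delta\lesssim\log^{2d+3}(n+M)$, and the result follows from the assumption on $M$.

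\paragraph{Independent trees.}
Divide $\X$ into $n^{2d}$ equal cubes. A tree cuts a given cube with probability at most $d\lambda/n^2\le d/n$. Recall that $A_t(x)^\nu$ is nonnegative and dominated by an exponential variable of mean $1/t$. Apply Bernstein's inequality and a union bound. With probability at least $1-n^{-2}$, every cube is cut by a fraction $O(1/n+\log n/M)$ of the trees, and its center $x'$ satisfies
\[
\frac1M\sum_m\Gamma\big(C_t^{(m)}(x')\big)\lesssim\rho_n+\frac{(\log n)^{3/2}}M,\qquad|D_{t,\nu}(x')|\lesssim\frac1\lambda\Big(\sqrt{\frac{\log n}M}+\frac{\log n}M\Big)
\]
for all $t$ and $\nu$ in \eqref{eq:dec}. By the assumption on $M$, the error at each center is then $O(\rho_n)$ on $\Omega$.

Within a cube, $f$ varies by $O(n^{-2\min(s,1)})$. Leaf values are $O(\sqrt{\log n})$ on $\Omega$, so the forest varies by $O(\sqrt{\log n}\,(1/n+\log n/M))$. Both quantities are $O(\rho_n)$. \qed

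\begin{thebibliography}{99}\small
\bibitem{at} D.~J. Altschuler and K.~Tikhomirov. Online Beck--Fiala down to logarithmic sparsity. arXiv:2607.14238, 2026.
\bibitem{ag} S.~Arlot and R.~Genuer. Analysis of purely random forests bias. arXiv:1407.3939, 2014.
\bibitem{balog} M.~Balog, B.~Lakshminarayanan, Z.~Ghahramani, D.~M. Roy and Y.~W. Teh. The Mondrian kernel. \emph{UAI}, 2016.
\bibitem{bj} N.~Bansal and H.~Jiang. Quasi-Monte Carlo beyond Hardy--Krause. \emph{SODA}, 2025.
\bibitem{bps} J.~Bettinger, F.~Portier and A.~Saumard. Pointwise convergence of purely random partition estimators: from random trees to prototype rules. arXiv:2608.08360, 2026.
\bibitem{breiman} L.~Breiman. Random forests. \emph{Machine Learning} 45, 5--32, 2001.
\bibitem{cku} M.~D. Cattaneo, J.~M. Klusowski and W.~G. Underwood. Inference with Mondrian random forests. arXiv:2310.09702, version of April 2025.
\bibitem{dm} R.~Dwivedi and L.~Mackey. Kernel thinning. \emph{J. Mach. Learn. Res.} 25, 2024.
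\bibitem{lrt} B.~Lakshminarayanan, D.~M. Roy and Y.~W. Teh. Mondrian forests: efficient online random forests. \emph{Adv. Neural Inf. Process. Syst.} 27, 2014.
\bibitem{llt} P.~L'Ecuyer, C.~L\'ecot and B.~Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. \emph{Oper. Res.} 56, 958--975, 2008.
\bibitem{lss} Y.~P. Liu, A.~Sah and M.~Sawhney. A Gaussian fixed point random walk. arXiv:2104.07009, 2021.
\bibitem{mahler} N.~Mahler. Refit or average? Joint and separate ridge fits on the same randomly grown trees. arXiv:2612.48316, 2026.
\bibitem{mgs} J.~Mourtada, S.~Ga\"iffas and E.~Scornet. Minimax optimal rates for Mondrian trees and forests. \emph{Ann. Statist.} 48, 2253--2276, 2020. arXiv:1803.05784.
\bibitem{nrt} N.~Neumeyer, J.~Rabe and M.~Trabs. Asymptotic confidence bands for centered purely random forests. arXiv:2511.13199, 2025.
\bibitem{ot} E.~O'Reilly and N.~M. Tran. Minimax rates for high-dimensional random tessellation forests. arXiv:2109.10541, 2021.
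\bibitem{rosenthal} H.~P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math.} 8, 273--303, 1970.
\bibitem{rt} D.~M. Roy and Y.~W. Teh. The Mondrian process. \emph{Adv. Neural Inf. Process. Syst.} 21, 2009.
\bibitem{stone} C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053, 1982.
\bibitem{ww} S.~Wager and G.~Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388, 2015.
\bibitem{zjb} Y.~Zhang, W.~Ji and J.~Bradic. Adaptive split balancing for optimal random forest. arXiv:2402.11228, 2024.
\end{thebibliography}

\end{document}
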